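\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{discussion}[theorem]{Discussion}

\newcommand{\cV}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\eos}{\mathsf{EOS}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\eps}{\varepsilon}
\newcommand{\htheta}{\hat{\theta}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\abs}[1]{\bigl|#1\bigr|}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of the Regret Bound for Tokenized Linear Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

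\begin{document}
\maketitle

\begin{abstract}
We give a short deterministic proof of the main theorem of Shin, Yang, Xu and
Hajiaghayi on the tokenized linear bandit (TLB): their algorithm EOFUL has regret
$O(cL\sqrt{dT(\log T+\log(1/\delta))})$ with probability at least $1-\delta$.
The proof uses one triangle inequality per token. It shows that diminishing
distance with more commons (DDMC) and single-level deviation $\eps$ place
\emph{every} complete sequence within $(L-1)\eps$ of the optimum. The theorem
assumes $\eps=O(1/\sqrt T)$, so every algorithm has regret $O(L\sqrt T)$ with
probability one. No concentration inequality or linear algebra is needed.
We also show that the stated bound is false under two natural weakenings of the
single-level deviation assumption.
\end{abstract}

\section{Introduction}
A large language model (LLM) commits to its answer one token at a time, while the
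user judges only the finished text. To study learning from such feedback,
\citet{shin2025} introduced the \emph{tokenized linear bandit} (TLB). Their main
result is a regret bound for EOFUL, an algorithm that decodes greedily with
respect to upper confidence bounds. Their analysis combines a recursion over
token positions with the linear bandit machinery of \citet{abbasi2011}:
self-normalized concentration, optimism, and a determinant potential.

In this work, we show that the bound follows from the structural assumptions
alone. Our contributions are as follows:
\begin{itemize}
    \item We prove the EOFUL bound in a few lines, using no outside result.
    \item The same proof removes the dimension, the logarithms and the failure
    probability from the bound, and applies to every algorithm.
    \item We show that the form of the single-level deviation assumption that we
    use cannot be relaxed in either of two natural ways without falsifying the
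    stated bound.
\end{itemize}

Section~\ref{sec:setup} describes the model. Section~\ref{sec:tlb} contains the
theorem and its entire proof, and Section~\ref{sec:application} gives some
consequences. Related work is in Appendix~\ref{sec:related}.
Appendix~\ref{sec:weak} treats the weakened assumptions, with proofs in
Appendix~\ref{apd:proofs}. The main proof does not depend on the appendices.

\subsection{Overview of results, assumptions, and implications}
Two assumptions drive the result. \emph{Single-level deviation} (SLD) says that
changing the last token of a prefix of the optimal sequence $\bo$ changes its
utility by at most $\eps$. \emph{Diminishing distance with more commons} (DDMC)
says that appending one token to two sequences of equal length does not widen
their utility gap.

To compare the prefixes $\bo^{(1:k)}$ and $\by^{(1:k)}$ of the optimum and of the
algorithm's output, one can pass through either of two intermediate sequences:
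\begin{align*}
    \by^{(1:k-1)}:\bo^{(k)}
    \qquad\text{or}\qquad
    \bo^{(1:k-1)}:\by^{(k)}.
\end{align*}
The first is the \emph{fictitious extension} of \citet{shin2025}. DDMC compares it
with $\bo^{(1:k)}$, but comparing it with $\by^{(1:k)}$ requires knowing that the
algorithm chose its token well. This is the source of all the statistical work.
We use the second. SLD compares it with $\bo^{(1:k)}$ and DDMC compares it with
$\by^{(1:k)}$, so nothing is left to estimate.

\section{Problem Setup}\label{sec:setup}
We follow the model of \citet{shin2025}. Let $\cV$ be a finite set of tokens that
includes an end-of-sequence token $\eos$. All sequences have length at most $L$.
We write $\by^{(k)}$ for the $k$-th token of $\by$, $\by^{(1:k)}$ for its prefix
of length $k$ (empty if $k=0$), and $\by:\bz$ for concatenation. A sequence is
\emph{complete} if it ends with $\eos$.

\paragraph{Sequence utility and regret}
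There are $T\ge2$ rounds. In round $t$, a query $x_t$ determines a nonnegative
utility function $u_t$ on sequences. The algorithm builds a complete sequence
$\by_t$ token by token and observes $r_t=u_t(\by_t)+\eta_t$, where the noise has
conditional mean zero and $|\eta_t|\le\sigma$. Let $\bo_t$ maximize $u_t$ over
complete sequences. The (pseudo-)regret is
\begin{align*}
    \Reg=\sum_{t=1}^T\bigl(u_t(\bo_t)-u_t(\by_t)\bigr).
\end{align*}
We bound this quantity on every run, and hence also in expectation.

\paragraph{Monotonicity and single-level deviation}
The next two conditions are standing assumptions in \citet[Section~2]{shin2025}.

\begin{assumption}[Monotonicity]\label{ass:monotone}
    If $\by$ is complete and $|\by|<L$, then (i) $u_t(\by:\eos)=u_t(\by)$, and
    (ii) $u_t(\by:\tau)\le u_t(\by)$ for every $\tau\in\cV$.
\end{assumption}

By (i), an optimal sequence padded with copies of $\eos$ is again an optimal
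complete sequence. We therefore take $|\bo_t|=L$. The original proof makes the
same convention before it invokes the next assumption
\citep[Appendix~E.2]{shin2025}.

\begin{assumption}[Small single-level deviation]\label{ass:ssld}
    There is $\eps=O(1/\sqrt T)$ such that, for all $t\in[T]$, $k\in[L]$ and
    $\tau\in\cV$,
    \begin{align}
        \abs{u_t(\bo_t^{(1:k)})-u_t(\bo_t^{(1:k-1)}:\tau)}\le\eps.
        \label{eq:sld}
    \end{align}
\end{assumption}

\citet{shin2025} phrase this in terms of the $k$-prefix of an arbitrary sequence
that first differs from $\bo_t$ at level $k$. Those prefixes are exactly the
sequences $\bo_t^{(1:k-1)}:\tau$ with $\tau\ne\bo_t^{(k)}$, so the two
formulations agree. Appendix~\ref{sec:weak} shows that their bound fails
if~\eqref{eq:sld} is dropped at the padded levels, or is required only of the
algorithm's own output.

\section{Tokenized Linear Bandit}\label{sec:tlb}
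In TLB, the utility is linear in a known embedding.

\begin{assumption}[Linear realizability]\label{ass:linear}
    We have $u_t(\by)=\inner{\theta,e(x_t,\by)}$ for an unknown $\theta\in\R^d$
    and a known map $e$, where $\norm{\theta}\le1$ and $\norm{e(x_t,\by)}\le1$.
\end{assumption}

\subsection{Diminishing distance with more commons (DDMC)}
\begin{assumption}[DDMC]\label{ass:ddmc}
    For all sequences $\by,\bz$ with $|\by|=|\bz|<L$ and all $\tau\in\cV$,
    \begin{align*}
        \abs{u_t(\by:\tau)-u_t(\bz:\tau)}\le\abs{u_t(\by)-u_t(\bz)}.
    \end{align*}
\end{assumption}

\subsection{Regret of EOFUL}\label{sec:eoful}
We recall the algorithm in order to state the result. Write $e_s=e(x_s,\by_s)$
and $\norm{v}_M=\sqrt{v^\top Mv}$. For $\lambda=\Theta(1)$ and $\delta\in(0,1)$,
put
\begin{align*}
    \Sigma_t=\lambda I+\sum_{s<t}e_se_s^\top,\qquad
    \htheta_t=\Sigma_t^{-1}\sum_{s<t}r_se_s,\qquad
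    \beta_t=\sigma^2\Bigl(2+4d\log\bigl(1+\tfrac{tL}{d}\bigr)
            +8\log\tfrac4\delta\Bigr).
\end{align*}
The optimistic score of a vector $v$ is
$U_t(v)=\inner{\htheta_t,v}+\sqrt{\beta_t}\,\norm{v}_{\Sigma_t^{-1}}$ for $t\ge2$,
and $U_1=0$. Starting from the empty sequence, EOFUL repeatedly appends a token
$\tau$ that maximizes $U_t(e(x_t,\by:\tau))$. It stops at $\eos$, which is forced
at level $L$. The constant $c$ in its regret bound comes from the following
condition.

\begin{assumption}\label{ass:tech}
    In every round, each prefix $\bz$ of each complete sequence $\by$ satisfies
    $\norm{e(x_t,\bz)}_{\Sigma_t}\le c\,\norm{e(x_t,\by)}_{\Sigma_t}$.
\end{assumption}

The second assertion below is the main theorem of \citet[Section~3.2]{shin2025},
with probability one in place of $1-\delta$.

\begin{theorem}\label{thm:main}
    Under Assumptions~\ref{ass:monotone}(i), \ref{ass:ssld} and~\ref{ass:ddmc},
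    every run of every algorithm satisfies
    \begin{align*}
        \Reg\le(L-1)\eps T=O(L\sqrt T).
    \end{align*}
    In particular, if Assumptions~\ref{ass:linear} and~\ref{ass:tech} also hold,
    then EOFUL has regret $O\bigl(cL\sqrt{dT(\log T+\log(1/\delta))}\bigr)$ with
    probability one. For $\delta=1/T$ this is $O(cL\sqrt{dT\log T})$.
\end{theorem}

\begin{proof}
\textit{Step 1 (Padding).}
Fix a round and omit the index $t$. Pad the output $\by$ with $\eos$ to length
$L$, which preserves its utility. Let $\Delta_0=0$ and
$\Delta_k=|u(\bo^{(1:k)})-u(\by^{(1:k)})|$.

\textit{Step 2 (One triangle inequality).}
For every $k\in[L]$,
\begin{align}
    \Delta_k\le
    \underbrace{\abs{u(\bo^{(1:k)})-u(\bo^{(1:k-1)}:\by^{(k)})}}
        _{\le\,\eps\ \text{by SLD}}
    +
    \underbrace{\abs{u(\bo^{(1:k-1)}:\by^{(k)})-u(\by^{(1:k-1)}:\by^{(k)})}}
        _{\le\,\Delta_{k-1}\ \text{by DDMC}}.
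    \label{eq:step}
\end{align}
The second term is zero for $k=1$. The first is zero for $k=L$, since both
sequences end with $\eos$. Hence $u(\bo)-u(\by)=\Delta_L\le(L-1)\eps$.

\textit{Step 3 (Sum over rounds).}
Summing over $t$ gives $\Reg\le(L-1)\eps T=O(L\sqrt T)$. For the second
assertion, take $\bz=\by$ in Assumption~\ref{ass:tech}. Either $c\ge1$, or every
complete sequence has zero embedding and $\Reg=0$. Since $d\ge1$ and
$\log T+\log(1/\delta)\ge\log2$, the claimed bound follows.
\end{proof}

\begin{discussion}
    The constant $L-1$ is sharp. Let $u(\by)=\eps(L-N(\by))$, where $N(\by)$
    counts the tokens of $\by$ other than $\eos$. This function is monotone,
    satisfies DDMC with equality, and has SLD $\eps$ around the all-$\eos$
    optimum. A complete sequence with $N(\by)=L-1$ loses exactly $(L-1)\eps$.
\end{discussion}

\begin{discussion}
    The model requires complete outputs, but the published pseudocode does not
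    show the forced $\eos$ at level $L$. Submitting an incomplete $\by$ of length
    $L-1$ instead costs at most a factor of $3$ in our bound. Indeed,
    by~\eqref{eq:step}, both $\by$ and the all-$\eos$ sequence of that length are
    within $(L-1)\eps$ of $\bo^{(1:L-1)}$ in utility. The all-$\eos$ sequence is
    complete, so it is also within $(L-1)\eps$ of the optimum.
\end{discussion}

\section{Applications}\label{sec:application}
\subsection{Tokenized multi-armed bandit}
The first assertion of Theorem~\ref{thm:main} does not use linearity. It therefore
gives regret $O(L\sqrt T)$ under DDMC for the tokenized multi-armed bandit, where
$u_t=u$ is a fixed function. For that problem \citet{shin2025} work with a variant
of DDMC, namely DDMC for $v(\by)=u(\by:\eos)$. If SLD is also measured with $v$,
then~\eqref{eq:step} applied to $v$ at levels $1,\ldots,L-1$ gives the same bound.

\subsection{LLM alignment and decoding}
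Under the hypotheses of Theorem~\ref{thm:main}, a frozen LLM that ignores all
feedback already has regret $O(L\sqrt T)$, whatever decoding rule it uses. A
guarantee of this order under these hypotheses is therefore not evidence that an
algorithm learns the user's preference. Equivalently, if two complete answers
differ in utility by $\Gamma>0$, then monotonicity and DDMC force
$\eps\ge\Gamma/(L-1)$.

\section{Conclusion}
Extending the optimal prefix by the algorithm's token reduces the regret bound for
EOFUL to a triangle inequality, and yields a stronger bound that holds for every
algorithm. The proof also shows that DDMC and small SLD together leave little to
learn. A theory that separates learning algorithms from fixed decoders at the
$L\sqrt T$ scale must relax these assumptions.

\appendix

\section{Related work}\label{sec:related}
\paragraph{Tokenized bandits}
The model, the assumptions, EOFUL, the padding step and the comparison of prefixes
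level by level are all due to \citet{shin2025}. Their result is invoked in
\citet{tpop2025} and surveyed by \citet{chen2026}. We know of no earlier proof
other than the original one.

Our argument also avoids three difficulties in that proof
\citep[Appendix~E.2]{shin2025}. First, its recursion is telescoped only in the
case where all signed prefix regrets are nonnegative. Second, it applies
Assumption~\ref{ass:tech} with $\Sigma_t^{-1}$ in place of $\Sigma_t$. Third, its
last step treats $\beta_T$ as a constant, although $\beta_T$ grows with $d$ and
$T$. Theorem~\ref{thm:main} shows that the stated bound holds nevertheless.

\paragraph{Hybrid arguments}
Unrolling~\eqref{eq:step} turns $\by$ into $\bo$ one position at a time. This is
the classical hybrid argument \citep{goldwasser1984,fischlin2021}. Numerical
analysts use the same device to add up local errors transported by a stable map,
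under the name Lady Windermere's fan \citep{hairer1993}. Our contribution is the
observation that SLD supplies the local error and DDMC supplies the stability.

\section{Weakened Single-level Deviation}\label{sec:weak}
The original analysis invokes~\eqref{eq:sld} once per round, whereas ours invokes
it at each level. It is natural to ask whether the EOFUL bound survives with less.
We consider two weakenings of Assumption~\ref{ass:ssld}, and the answer is
negative for both. Throughout, Assumptions~\ref{ass:monotone}, \ref{ass:linear}
and~\ref{ass:ddmc} remain in force, and $\lambda=\sigma=1$.

\paragraph{Deviation of the algorithm's output only}
Say that a run has \emph{on-path SLD} $\eps$ if, in each round, \eqref{eq:sld}
holds for $\tau=\by_t^{(k)}$ at the first level $k$ where $\by_t$ differs from
$\bo_t$.

\begin{proposition}\label{prop:path}
    For every $T\ge2$ there is an instance with $d=1$ and $L=3$ on which EOFUL
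    has on-path SLD at most $1/T$ and regret $(T-1)/5$.
    Assumption~\ref{ass:tech} holds with $c=5$ for both $\Sigma_t$ and
    $\Sigma_t^{-1}$.
\end{proposition}

\paragraph{Deviation before padding only}
Say that an instance has \emph{unpadded SLD} $\eps$ if~\eqref{eq:sld} holds for
all $\tau$ and all $k\le m_t$, where $m_t$ is the length of $\bo_t$ before
padding.

\begin{proposition}\label{prop:unpadded-lower}
    For every integer $D\ge4$ there is an instance with $d=2D+1$, $T=D^3+1$,
    $L=3$ and unpadded SLD at most $1/T$ on which EOFUL has regret at least
    $D^{5/2}/80$, for every $\delta$. Assumption~\ref{ass:tech} holds with $c=3$
    for both $\Sigma_t$ and $\Sigma_t^{-1}$.
\end{proposition}

With $\delta=1/T$, the EOFUL bound would be $O(D^2\sqrt{\log D})$ on this
instance, so it fails. The regret here is $\Omega(d\sqrt T)$. For fixed $c$ and
$L$, this is the right order up to logarithms once Assumption~\ref{ass:tech} is
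stated for $\Sigma_t^{-1}$.

\begin{proposition}\label{prop:unpadded-upper}
    Assume unpadded SLD $\eps$, and Assumption~\ref{ass:tech} with
    $\Sigma_t^{-1}$ in place of $\Sigma_t$. With probability at least $1-\delta$,
    EOFUL satisfies
    \begin{align*}
        \Reg\le1+L\eps T+2cL\sqrt{2\beta_T\,dT\log(1+T/d)}.
    \end{align*}
\end{proposition}

\section{Proofs}\label{apd:proofs}
In both counterexamples the noise is zero, and all embeddings for the first query
are zero. Round $1$ thus has no regret and no effect on $\Sigma_t$ or $\htheta_t$.
We describe the rounds $t\ge2$.

\subsection{Proof of Proposition~\ref{prop:path}}
\begin{proof}
Let $\cV=\{a,b,\eos\}$ and $s=1/T$. Put $f=0$ on sequences of length at most two
that contain $\eos$, and
\begin{align*}
    f(a)=3+s,\qquad f(b)=f(a:a)=f(b:a)=3,\qquad f(a:b)=2-s,\qquad f(b:b)=2.
\end{align*}
For $|\by|=2$ and any $\tau$, put $f(\by:\tau)=\min\{f(\by),4-f(\by)\}$. Take
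$\theta=1$ and $u=e=(1+f)/5$. All embeddings lie in $[1/5,1]$, so $c=5$ works in
either norm.

Monotonicity holds because $f$ vanishes on complete sequences of length at most
two and on their extensions. For DDMC at length one, the pair $\{a,b\}$ has
$f$-gap $s$ before a token is appended and at most $s$ afterwards. Each other pair
has gap at least $3$ before and at most $3$ afterwards. At length two, DDMC holds
because $z\mapsto\min\{z,4-z\}$ is $1$-Lipschitz.

The unique optimum is $b:b:\eos$, with $f=2$. Since $\htheta_t\ge0$, the score
$U_t(e)$ is a positive multiple of $e$. Thus EOFUL submits $a:a:\eos$, with $f=1$,
and loses $1/5$. Its first deviation is at level $1$, where the utility gap is
$s/5$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:unpadded-lower}}
\begin{proof}
\textit{(Instance)}
Let $h,p_1,q_1,\ldots,p_D,q_D\in\R^d$ be orthogonal vectors of length $1/2$. Put
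\begin{align*}
    \theta=h+D^{-1/2}\textstyle\sum_jp_j,\qquad
    \gamma=\inner{\theta,p_j}=\dfrac1{4\sqrt D},\qquad s=\dfrac1T.
\end{align*}
Let $\cV=\{a,\eos\}$, and let the queries cycle $D^2$ times through
$j=1,\ldots,D$. Define $e(j,\by)=v_j(\by)+\chi(\by)\,s\,h$, where
\begin{align*}
    v_j(\by)=\begin{cases}
        q_j&\text{if $|\by|\ge2$ and $\by^{(2)}=a$},\\
        p_j&\text{otherwise},
    \end{cases}
    \qquad
    \chi(\by)=\begin{cases}
        2&\text{if $\by=a$},\\
        1&\text{if $\by^{(1)}=\eos$},\\
        0&\text{otherwise}.
    \end{cases}
\end{align*}
The norms of $\theta$ and of all embeddings are at most one, and all utilities are
nonnegative.

A third token never changes the embedding, so monotonicity and DDMC need checking
only at length one. Appending $\eos$ to $\eos$ preserves the utility, and
appending $a$ lowers it by $\gamma$. The sequences $a$ and $\eos$ have utility gap
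$s/4$, both before and after a common token is appended. Up to padding, the unique
optimum is $\eos$, with utility $\gamma+s/4$. Hence the unpadded SLD is $s/4$.

\textit{(Choices of EOFUL)}
We claim by induction that, on query $j$, EOFUL submits either $a:\eos$, with
embedding $p_j$, or $a:a:\eos$, with embedding $q_j$. Suppose this has held so
far, and that $p_j$ and $q_j$ have been submitted $A-4$ and $B-4$ times. Then
$h,p_j,q_j$ are eigenvectors of $\Sigma_t$ with eigenvalues $1,A/4,B/4$, and
\begin{align*}
    \inner{\htheta_t,h}=\inner{\htheta_t,q_j}=0,\qquad
    \inner{\htheta_t,p_j}=\gamma(A-4)/A\in[0,\gamma].
\end{align*}
Therefore $U_t(p_j+2sh)>U_t(p_j+sh)$ and the first token is $a$, which proves the
claim. The second token is decided by comparing
\begin{align*}
    U_t(p_j)=\inner{\htheta_t,p_j}+\sqrt{\beta_t/A}
    \qquad\text{and}\qquad
    U_t(q_j)=\sqrt{\beta_t/B}.
\end{align*}
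If $B>A$, then $p_j$ wins. If $A\ge4B$, then query $j$ has already appeared at
least $12$ times, so $t\ge d$ and $\beta_t\ge4d\log4\ge2D$. Since
$A\le D^2+4\le2D^2$, we get
\begin{align*}
    U_t(q_j)-U_t(p_j)\ge\sqrt{\beta_t/A}-\gamma\ge D^{-1/2}-\gamma>0,
\end{align*}
and $q_j$ wins. Starting from $A=B=4$, we thus always have $B\le A+1$ and
$A\le4B$.

\textit{(The constant $c$)}
Let $\mu=\min\{A,B\}$ and $M=\max\{A,B\}$, so that $\mu\ge4$ and
$M\le\min\{4\mu,T\}$. The $h$-component of an embedding adds at most $s^2$ to its
squared $\Sigma_t$-norm and to its squared $\Sigma_t^{-1}$-norm. For query $j$,
these squared norms therefore lie in $[\mu/16,\,2M/16]$ and $[1/M,\,2/\mu]$,
respectively. In each interval the endpoints have ratio at most $8$, so $c=3$
works.

\textit{(Regret)}
At the end $A+B=D^2+8$ and $A\le4B$, so $B-4\ge(D^2-12)/5\ge D^2/20$. Each
submission of $q_j$ loses at least $\gamma$. Summing over $j$ gives
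$\Reg\ge\gamma D^3/20=D^{5/2}/80$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:unpadded-upper}}
\begin{proof}
We use~\eqref{eq:step} up to level $m_t$. After that level we use the fictitious
extension of \citet{shin2025}, with monotonicity controlling the other side of the
absolute value.

Put $w_t=\norm{e_t}_{\Sigma_t^{-1}}$. For $\lambda=1$, $\norm{\theta}\le1$,
$\norm{e_t}\le1$ and conditionally $1$-sub-Gaussian noise,
\citet[Theorem~2 and Lemmas~10--11]{abbasi2011} give the following two facts.
First, $\sum_{t\le T}w_t^2\le2d\log(1+T/d)$. Second, with probability at least
$1-\delta$, for all $t$,
\begin{align*}
    \norm{\htheta_t-\theta}_{\Sigma_t}\le1+\sqrt{d\log(1+t/d)+2\log(1/\delta)}.
\end{align*}
The right side is at most $\sqrt{\beta_t}$. On this event, Cauchy--Schwarz gives,
for $t\ge2$ and all $v$,
\begin{align}
    \inner{\theta,v}\le U_t(v)\le
    \inner{\theta,v}+2\sqrt{\beta_t}\,\norm{v}_{\Sigma_t^{-1}}.
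    \label{eq:ucb}
\end{align}

Fix $t\ge2$ and use the notation from the proof of Theorem~\ref{thm:main}. For
$k\le m_t$, \eqref{eq:step} gives $\Delta_k\le\Delta_{k-1}+\eps$. For $k>m_t$,
both $\bo^{(1:k-1)}$ and $\bo^{(1:k)}$ are complete and have utility $u(\bo)$.
DDMC and monotonicity then give
\begin{align*}
    u(\by^{(1:k)})&\le u(\bo^{(1:k-1)}:\by^{(k)})+\Delta_{k-1}
                   \le u(\bo)+\Delta_{k-1},\\
    u(\by^{(1:k-1)}:\eos)&\ge u(\bo)-\Delta_{k-1}.
\end{align*}
Moreover, $u(\by^{(1:k)})\ge u(\by^{(1:k-1)}:\eos)-2c\sqrt{\beta_t}\,w_t$. This is
trivial if $\by^{(k)}=\eos$. Otherwise EOFUL scored $\by^{(k)}$ at least as high
as $\eos$, and the inequality follows from~\eqref{eq:ucb} and the assumed norm
comparison. Hence $\Delta_k\le\Delta_{k-1}+2c\sqrt{\beta_t}\,w_t$ for $k>m_t$.

Round $t\ge2$ therefore loses at most $L\eps+2cL\sqrt{\beta_T}\,w_t$, and round
$1$ loses at most $1$. Summing and using
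$\sum_tw_t\le\sqrt{2dT\log(1+T/d)}$ finishes the proof.
\end{proof}

\end{document}
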